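\documentclass[10pt,onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecb}{\mathbf{b}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}

\title{Identifying a general pupil function from a minimal number of phase diversity images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many point spread functions are needed to identify the complex pupil function of a circular aperture when the phase diversities are combinations of defocus and astigmatism.
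In zonal form, where the pupil function is an arbitrary integrable function, the number is three.
No two such images suffice, nor does a through-focus series of any length, but the in-focus image and two moderately astigmatic images determine every pupil function up to piston.
No assumption is made on smoothness, amplitude or phase vortices.
The result follows from a uniqueness criterion for general analytic diversities in any dimension, which asks that the graph of the phase masks contain no parallelogram.
In modal form the number drops to two for real-analytic pupil functions, including Zernike expansions, and to one for Gaussian radial basis functions with a common spread.
In the last case, $4n_a-4$ generic pixels of a single defocused image determine all $n_a$ coefficients.
\end{abstract}

\section{Introduction}

Wavefront sensing by phase diversity estimates the generalized pupil function (GPF) $P$ of an optical system from the point spread functions
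\begin{equation}\label{eq:images}
y_d(\xi)=\left|\int P(x)\,e^{i\phi_d(x)}e^{-i\xi\cdot x}\,dx\right|^2,\qquad d=0,\dots,k,
\end{equation}
where the diversities $\phi_d$ are known.
Doelman, Nguyen and Verhaegen \cite{DNV} formulate this problem in a zonal form, in which the values of $P$ are free, and in a modal form, in which $P$ is expanded in Gaussian radial basis functions rather than Zernike polynomials.
Their COPR algorithm searches for a GPF that fits the data, and is tested with two, five and seven defocused images.
In this paper we ask how many images are needed before a perfect fit must be the true GPF, and whether the answer depends on the form and on the basis.

A first group of uniqueness results concerns one transverse dimension.
Two defocused images were analysed under regularity assumptions in \cite{DHF}.
Jaming \cite{Jaming} proved that a compactly supported function on the line is determined by an infinite discrete family of defocused images, and that one image can suffice for combinations of Gaussians that are not truncated by an aperture.
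Without a support constraint, no finite family suffices on the line \cite{FangHou}.

In two dimensions there is a further obstruction.
Opposite phase vortices have the same intensity in every plane \cite{Gori}, and uniqueness for the transport-of-intensity equation requires an intensity without zeros \cite{GRN}.
The idea of removing this ambiguity by astigmatism is due to Nugent et al.\ \cite{Nugent}.
Their argument uses derivatives of the image with respect to the diversity, so it concerns the limit of infinitesimal diversities.

Other results change the model or the instrument.
Foley and Butts \cite{FoleyButts} assume a uniform amplitude and nine Zernike phase modes, and Maretzke \cite{Maretzke} uses a known reference wave.
Jaming and Rathmair \cite{JR} determine every square-integrable function on the plane with five masks, which modulate the amplitude.
To our knowledge, no finite set of defocus and astigmatism diversities was known to determine every GPF on a two-dimensional aperture.

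We show that such sets exist, and find their smallest size for each form of the problem:
\begin{center}
\begin{tabular}{lccl}
\hline
Class of GPFs on the disc & Images needed & With defocus only & \\
\hline
All integrable functions & 3 & impossible & Theorem~\ref{T:zonal}\\
Real-analytic functions & 2 & impossible & Theorem~\ref{T:analytic}\\
Zernike expansions up to a degree $\ge3$ & 2 & impossible & Theorem~\ref{T:analytic}\\
Gaussian basis, common spread & 1 & 1 & Theorem~\ref{T:rbf}\\
\hline
\end{tabular}
\end{center}
All proofs examine the analytic continuation of the images far from the real domain, where only the edge of the pupil contributes.
The main difficulty is that a general GPF has no asymptotic expansion at its edge.
We replace such expansions by a maximal function argument and a support theorem for Wronskians.

Section~\ref{sec:problem} formulates the problem and gives the lower bounds.
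The zonal form is analysed in Section~\ref{sec:zonal} and the modal form in Section~\ref{sec:modal}.
Section~\ref{sec:remarks} discusses the scope of the results.
The longer proofs are in the appendices.

\section{Pupil identification from intensity measurements}\label{sec:problem}

A \emph{diversity} is a real-valued function on $\R^N$ that extends to an entire function on $\C^N$.
Polynomials and sums of Gaussian actuator influence functions are examples.
Unless stated otherwise, $N=2$.
A diversity is of \emph{second order} if $\phi(x)=x\cdot Sx$ with $S$ real symmetric, that is, if it is a combination of the defocus $\rho^2$ and the astigmatisms $\rho^2\cos2\theta$ and $\rho^2\sin2\theta$.

Two GPFs are \emph{equivalent} if they differ by a constant factor of modulus one (a piston).
The diversities \emph{determine} a class of GPFs if any two members with the same images \eqref{eq:images} are equivalent.

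\subsection{Problem formulation in zonal form}

Let $\D$ be the closed unit disc and $\chi$ its indicator function.
In zonal form we allow every $P\in L^1(\D)$, extended by zero.
Amplitude and phase are both unknown, and $P$ may vanish on any part of the aperture.
Functions that are constant on the cells of a grid are included, whatever the resolution.

\subsection{Problem formulation in modal form}

In modal form $P=\sum_{j=1}^{n_a}a_j\Gamma_j$, with linearly independent basis functions $\Gamma_j$ and unknown $\veca\in\C^{n_a}$.
Sampling \eqref{eq:images} at finitely many pixels gives the equations $\mathbf y=|U\veca|^2$.
The radial basis functions of \cite{MRI,DNV}, with the usual common spread $\lambda>0$, are
\begin{equation}\label{eq:rbf}
\Gamma_j(x)=\chi(x)\,e^{-\lambda|x-x^{(j)}|^2},\qquad x^{(1)},\dots,x^{(n_a)}\in\R^2\text{ distinct}.
\end{equation}
We call a GPF \emph{analytic} if it is $\chi$ times a complex-valued function that is real-analytic near $\D$.
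This class contains all finite Zernike expansions, all finite Gaussian expansions with arbitrary spreads, and $\chi e^{i\varphi}$ for every polynomial aberration $\varphi$.

\subsection{Diversities that do not suffice}

Part (i) of the next lemma is the vortex ambiguity of \cite{Gori}, and part (ii) is the classical flipping of a factor of the Fourier transform.

\begin{lemma}\label{L:lower}
\begin{enumerate}
\item[(i)] The GPFs $\chi\,(x_1\pm ix_2)$ have the same image for every amount of defocus.
\item[(ii)] No single second-order diversity determines the polynomial GPFs of degree at most three.
\item[(iii)] No two second-order diversities determine $L^1(\D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A rotation multiplies each defocused GPF by a constant phase, so the images are radial.
The two GPFs are mirror images of each other.

(ii) Let $u=\chi\,(1-|x|^2)$ and $P_\pm=u\pm(\partial_1u+iu\,\partial_1\phi_0)$.
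Then $e^{i\phi_0}P_\pm=(1\pm\partial_1)(e^{i\phi_0}u)$.
The ratio of the two Fourier transforms is $(1+i\xi_1)/(1-i\xi_1)$, which is unimodular and not constant.

(iii) A common part of the diversities can be absorbed in the GPFs, and equality of images is preserved by linear changes of variables.
We may therefore assume that the diversities are $\pm s\psi$, where $s\in\R$ and $\psi$ is $|x|^2$, $x_1^2$ or $x_1^2-x_2^2$.
Let $u\neq0$ be smooth and radial with small support.
In the first case take $(x_1\pm ix_2)u$, as in (i).
In the second take $u\pm\partial_2u$, as in (ii).
In the third, $(x_1\partial_2-x_2\partial_1)u=0$ gives, for both signs,
\[
\partial_1\partial_2\left(e^{\pm is\psi}u\right)=e^{\pm is\psi}v,\qquad v=\partial_1\partial_2u+4s^2x_1x_2u .
\]
Under either diversity, the transforms of $u+iv$ and $u-iv$ then have the ratio $(1-i\xi_1\xi_2)/(1+i\xi_1\xi_2)$.
\end{proof}

\section{Uniqueness analysis in zonal form}\label{sec:zonal}

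We first show, for arbitrary diversities on $\R^N$, that every ambiguity forces a geometric coincidence at the edge of the support.
We then rule out this coincidence for second-order diversities.
Write
\[
\bphi=(\phi_1-\phi_0,\dots,\phi_k-\phi_0):\R^N\to\R^k,
\]
and let $D\bphi$ be its Jacobian matrix.
A unit vector $\omega$ \emph{exposes} a point of a compact convex set if that point is the unique maximizer of $x\cdot\omega$ on the set.
Almost every $\omega$ exposes a point, which is then the gradient of the support function at $\omega$.

\begin{proposition}\label{P:edge}
Let $P,Q\in L^1(\R^N)$ be inequivalent compactly supported functions with the same images \eqref{eq:images}.
Let $K$ be the convex hull of $\Sigma=\supp P\cup\supp Q$.
There is a compact convex set $K'$ such that the following holds for almost every unit vector $\omega$.
Let $b,a\in K$ be exposed by $\omega,-\omega$, let $\beta\in K'$ be exposed by $\omega$, and put
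\[
b'=\beta-b,\qquad a'=a+b-b'.
\]
Then $a,b,a',b'\in\Sigma$, $a\ne b$, $a\neq b'$, and one of two alternatives holds:
\begin{enumerate}
\item[(I)] $b'=b$ and $D\bphi(b)-D\bphi(a)$ has rank less than $N$;
\item[(II)] $b'\neq b$ and $\bphi(a)+\bphi(b)-\bphi(a')-\bphi(b')\in2\pi\Z^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{A:edge}.
\end{proof}

The following criterion is an immediate consequence.

\begin{thm}\label{T:criterion}
Let $\Omega\subset\R^N$ be closed, and suppose that
\begin{enumerate}
\item[(i)] $D\bphi(b)-D\bphi(a)$ has rank $N$ for all distinct $a,b\in\Omega$;
\item[(ii)] if $a,b,a',b'\in\Omega$ satisfy $a+b=a'+b'$ and $\bphi(a)+\bphi(b)\equiv\bphi(a')+\bphi(b')$ modulo $2\pi\Z^k$, then $\{a,b\}=\{a',b'\}$.
\end{enumerate}
Then the diversities determine the class of integrable functions with compact support in $\Omega$.
\end{thm}

Condition (ii) says that the graph of the masks in $\R^N\times(\R/2\pi\Z)^k$ contains no parallelogram, that is, it is a Sidon set.
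Condition (i) excludes parallelograms with one infinitesimal side.
Sidon sets have been used in phase retrieval before, as frequency sets of trigonometric series \cite{CPT}.
Here the condition is imposed on the instrument and the signal is unrestricted.

We now specialize to second-order diversities.

\begin{thm}\label{T:zonal}
\begin{enumerate}
\item[(i)] For $0<|\tau|<\pi/2$, the three diversities
\begin{equation}\label{eq:astig}
\phi_0=0,\qquad\phi_1=\tau\rho^2\cos2\theta,\qquad\phi_2=\tau\rho^2\sin2\theta
\end{equation}
determine $L^1(\D)$.
\item[(ii)] Let $\phi_0,\phi_1,\phi_2$ be second-order diversities of any size, with $\phi_1-\phi_0$ and $\phi_2-\phi_0$ linearly independent.
Let $P\in L^1(\D)$ be such that the unit vectors $\omega$ with $\{\omega,-\omega\}\subset\supp P$ form a set of positive length.
Then every $Q\in L^1(\D)$ with the same three images is equivalent to $P$.
\item[(iii)] For every $\tau\ne0$, the diversities \eqref{eq:astig} together with $\phi_3=\sqrt2\,\phi_1+\sqrt3\,\phi_2$ determine all compactly supported integrable functions on $\R^2$.
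\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:zonal}.
\end{proof}

By Lemma~\ref{L:lower}, the number three in part (i) is minimal.
Part (ii) covers every fully illuminated circular aperture, with or without a central obstruction and support struts.
For such an aperture, two different focus settings and one image with any nonzero astigmatism suffice.

\section{Uniqueness analysis in modal form}\label{sec:modal}

\subsection{Analytic basis functions}

With two images, $D\bphi$ has one row and alternative (I) cannot be excluded by rank.
For analytic GPFs it is replaced by a differential equation along the rim, and this equation has an arithmetic obstruction.

\begin{thm}\label{T:analytic}
Let $\phi_0,\phi_1$ be second-order diversities with $\phi_1(x)-\phi_0(x)=x\cdot Sx$.
If the eigenvalues of $S$ are nonzero and have an irrational ratio, then these two diversities determine the analytic GPFs.
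\end{thm}

\begin{proof}
See Appendix~\ref{A:analytic}.
\end{proof}

The GPFs may have vortices and may vanish on the rim to any finite order.

\begin{remark}
A condition on the eigenvalues is necessary.
For pure defocus, a pure cylinder and pure astigmatism (ratios $1$, $0$ and $-1$), the change of variables in the proof of Lemma~\ref{L:lower}(iii) can be taken to be a rotation.
The choice $u=\chi\,(1-|x|^2)^3$ then gives inequivalent analytic GPFs with the same two images.
\end{remark}

\subsection{Radial basis functions}

The Gaussian basis behaves differently from the Zernike basis, for which no number of defocused images is enough.

\begin{thm}\label{T:rbf}
For every $\lambda>0$, every choice of centres and every real $\tau\neq0$, the single diversity $\phi_0=\tau\rho^2$ determines the span of the functions \eqref{eq:rbf}.
\end{thm}

\begin{proof}
See Appendix~\ref{A:rbf}.
\end{proof}

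Without the factor $\chi$ the image is an explicit finite sum of Gaussians, which is the situation of \cite{Jaming}.
With the aperture, the defocus has to be extracted from the second correction to the wave diffracted by the rim.
The condition $\tau\neq0$ is needed for a centred grid as in \cite{DNV}, because the span then contains $\overline{P(-x)}$ together with $P(x)$, and both have the same in-focus image.

\subsection{Finitely many pixels}

A dimension count of the kind used in \cite{Sontag} turns these theorems into statements about the equations $\mathbf y=|U\veca|^2$.

\begin{corollary}\label{C:pixels}
Let $n_a\ge2$, and suppose that the diversities determine the span of $\Gamma_1,\dots,\Gamma_{n_a}\in L^1(\D)$.
If $m\ge4n_a-4$, then for almost every $(\xi_1,\dots,\xi_m)\in(\R^2)^m$ the values $y_d(\xi_l)$ determine every $\veca\in\C^{n_a}$ up to piston.
\end{corollary}

\begin{proof}
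The difference of the $d$-th images of $\veca$ and $\vecb$ is a real-analytic function $y_{d,X}(\xi)$ that depends linearly on $X=\veca\veca^H-\vecb\vecb^H$.
The nonzero matrices of this form, normalized to unit norm, fill finitely many manifolds of dimension at most $4n_a-5$.
For each such $X$ there is a $d$ with $y_{d,X}\not\equiv0$.
If this function vanishes at $\xi_1,\dots,\xi_m$, there are multi-indices $\alpha_l$ with
\[
\partial^{\alpha_l}y_{d,X}(\xi_l)=0,\qquad\nabla\partial^{\alpha_l}y_{d,X}(\xi_l)\neq0,\qquad l=1,\dots,m .
\]
For fixed $d,\alpha_1,\dots,\alpha_m$, these conditions on $(X,\xi_1,\dots,\xi_m)$ define a submanifold of dimension at most $4n_a-5+m<2m$.
Its projection to $(\R^2)^m$ has measure zero, and there are countably many such submanifolds.
\end{proof}

For the basis \eqref{eq:rbf}, one defocused image thus yields an injective model with $4n_a-4$ rows, and the pixels may lie in an arbitrarily small window.
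This equals the number of rows known to suffice for a generic unstructured matrix \cite{CEHV}.

\section{Concluding Remarks}\label{sec:remarks}

With second-order diversities, the zonal form needs three images, the Zernike modal form needs two, and the Gaussian modal form needs one.
In particular, defocus alone is a sufficient diversity for the basis used with COPR, whereas the other two forms require astigmatism.

These are uniqueness results for noise-free data and the continuous Fourier transform.
They give no bound on noise amplification and do not assert convergence of any algorithm.
They also do not cover a pupil modelled by point masses, since two point masses of equal weight at different positions have the same images under all phase masks.

We do not know whether the bound on $\tau$ in Theorem~\ref{T:zonal}(i) is needed, whether Theorem~\ref{T:analytic} holds for rational ratios other than $0$ and $\pm1$, or whether two diversities of higher order can determine $L^1(\D)$.

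\appendix

\section{Proof of Proposition~\ref{P:edge}}\label{A:edge}

Let $L^1_c$ be the space of compactly supported integrable functions on $\R^N$.
For $f\in L^1_c$ we write
\[
F(\zeta)=\Lap f(\zeta)=\int f(x)e^{\zeta\cdot x}dx,\qquad
\tilde f(x)=\overline{f(-x)},\qquad
\tilde F(\zeta)=\Lap\tilde f(\zeta)=\overline{F(-\bar\zeta)},
\]
where $\zeta\in\C^N$ and the dot product is bilinear.
On $i\R^N$ we have $F\tilde F=|F|^2$.
By analytic continuation, $P$ and $Q$ have the same image for the mask $\mu=e^{i\phi}$ if and only if
\begin{equation}\label{eq:continued}
\Lap(\mu P)\,\Lap(\tilde\mu\tilde P)=\Lap(\mu Q)\,\Lap(\tilde\mu\tilde Q)\quad\text{on }\C^N .
\end{equation}
Let $K_f$ be the convex hull of $\supp f$ and $h_f$ its support function.
We use the Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Hormander}:
\begin{equation}\label{eq:TL}
K_{f*g}=K_f+K_g\qquad\text{for nonzero }f,g\in L^1_c .
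\end{equation}

Let $B_\rho\subset\C^N$ be the ball of radius $\rho$ about the origin, and let $d\sigma$ be normalized measure on the unit sphere of $\C^N$.
For an entire function $E$ with $E(0)=1$, put
\[
V_E(\rho,\sigma)=\sup_{0\le t\le\rho}\bigl|\log|E(t\sigma)|\bigr| .
\]
The first lemma collects standard estimates for subharmonic functions.

\begin{lemma}\label{L:subharmonic}
Let $E$ be entire with $E(0)\neq0$, and let $u=\log|E|$.
The following hold with $C$ depending only on $N$.
\begin{enumerate}
\item[(i)] $\avg_{B_\rho}|\nabla u|\le C\rho^{-1}\left(\sup_{B_{2\rho}}u-u(0)\right)$.
\item[(ii)] If $E(0)=1$ and $\avg_{B_t}|\nabla u|\le M$ for all $0<t\le\rho$, then $\int V_E(\rho,\sigma)\,d\sigma\le CM\rho$.
\end{enumerate}
Moreover, every entire function $E$ satisfies
\begin{equation}\label{eq:poisson}
\sup_{B_{\rho/2}}\log^+|E|\le C\int\log^+|E(\rho\sigma)|\,d\sigma .
\end{equation}
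\end{lemma}

\begin{proof}
(i) Scale to $\rho=1$.
By the Poisson--Jensen formula, $\sup_{B_2}u-u$ is a positive superposition of Poisson kernels and Green functions of $B_2$.
Each such kernel $\kappa$ satisfies $\int_{B_1}|\nabla\kappa|\le C\kappa(0)$.
If its pole is outside $B_{3/2}$, this follows from Harnack's inequality.
If its pole $z_0$ is in $B_{3/2}$, then $\kappa(0)$ is bounded below and $|\nabla\kappa(z)|\le C|z-z_0|^{1-2N}$ on $B_1$.

(ii) We have $V_E(\rho,\sigma)\le\int_0^\rho|\nabla u(t\sigma)|\,dt$.
The mean of the right side over $\sigma$ is a constant times $\int_{B_\rho}|\nabla u|\,|z|^{1-2N}$.
The shell $2^{-j-1}\rho\le|z|\le2^{-j}\rho$ contributes at most $CM2^{-j}\rho$ to this integral.

Finally, \eqref{eq:poisson} is the Poisson inequality for the subharmonic function $\log^+|E|$.
\end{proof}

The next lemma finds points of $\C^N$ near which several transforms simultaneously resemble those of point masses.

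\begin{lemma}\label{L:localize}
Let $f_1,\dots,f_p\in L_c^1$ be nonzero, and let $\omega$ expose $b_j\in K_{f_j}$ for each $j$.
There are points $\zeta_n\in\C^N$ with $F_j(\zeta_n)\ne0$, and a constant $A$, such that the functions
\[
F_{j,n}(z)=F_j(\zeta_n+z)/F_j(\zeta_n)
\]
converge to $e^{b_j\cdot z}$ locally uniformly and satisfy $\int V_{F_{j,n}}(\rho,\sigma)\,d\sigma\le A\rho$ for all $n$ and all $\rho>0$.
\end{lemma}

\begin{proof}
Normalize $\|f_j\|_1=1$ and write $h_j=h_{f_j}$, so that $\log|F_j(\zeta)|\le h_j(\operatorname{Re}\zeta)$.
By \eqref{eq:TL}, $f=f_1*\dots*f_p$ has support function $h=\sum_jh_j$.
Given $\varepsilon>0$, choose a test function $\psi$ supported in $\{x\cdot\omega>h(\omega)-\varepsilon\}$ with $\int f\psi\neq0$.
Parseval's formula for $fe^{n\omega\cdot x}$ and $\psi e^{-n\omega\cdot x}$ gives
\[
\left|\int f\psi\right|\le C_\psi\,n^{N+1}e^{-n(h(\omega)-\varepsilon)}\sup_{\eta\in\R^N}|F(n\omega+i\eta)| .
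\]
The logarithm of the supremum is therefore $nh(\omega)-o(n)$.
Since $F=\prod_jF_j$ and each factor obeys its own upper bound, there are $\zeta_n^0\in n\omega+i\R^N$ and positive $\varepsilon_n\to0$ with
\[
\log|F_j(\zeta^0_n)|\ge nh_j(\omega)-\varepsilon_n^2n\qquad\text{for all }j .
\]

Each $h_j$ is Lipschitz and has gradient $b_j$ at $\omega$.
Hence there is a bounded nondecreasing function $\vartheta$ with $\vartheta(0+)=0$ such that
$h_j(\omega+x)\le h_j(\omega)+b_j\cdot x+|x|\vartheta(|x|)$.
Fix $n$, and put $R=\varepsilon_nn$ and
\[
u_j(z)=\log\left|F_j(\zeta_n^0+z)e^{-b_j\cdot z}\right|-nh_j(\omega).
\]
Then $u_j(0)\ge-\varepsilon_nR$ and $u_j(z)\le|z|\vartheta(|z|/n)$.
Lemma~\ref{L:subharmonic}(i) gives
\begin{equation}\label{eq:largeballs}
\avg_{B_{2\rho}}|\nabla u_j|\le C\left(\varepsilon_n+\vartheta(4\rho/n)\right)\qquad\text{for }\rho\ge R .
\end{equation}
From now on $C$ may also depend on $p$.
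Put $M_n(\rho)=\varepsilon_n+\vartheta(4\varepsilon_n)+\vartheta(4\rho/n)$.
Apply the weak-type Hardy--Littlewood maximal inequality to $\sum_j|\nabla u_j|$ restricted to $B_{2R}$.
By \eqref{eq:largeballs} with $\rho=R$, the points $z_n\in B_R$ for which
\begin{equation}\label{eq:allballs}
\avg_{z_n+B_\rho}|\nabla u_j|\le CM_n(\rho)
\end{equation}
holds for all $j$ and all $\rho\le R$ fill at least half of $B_R$.
Choose one at which no $F_j(\zeta_n^0+z_n)$ vanishes.
For $\rho\ge R$ we have $z_n+B_\rho\subset B_{2\rho}$, so \eqref{eq:largeballs} extends \eqref{eq:allballs} to all $\rho>0$.

Let $\zeta_n=\zeta_n^0+z_n$ and $E_{j,n}=e^{-b_j\cdot z}F_{j,n}$.
By Lemma~\ref{L:subharmonic}(ii), $\int V_{E_{j,n}}(\rho,\sigma)\,d\sigma\le CM_n(\rho)\rho$.
The numbers $M_n(\rho)$ are uniformly bounded, which gives the constant $A$.
For fixed $\rho$ they tend to zero, so \eqref{eq:poisson} gives $\limsup_n\sup_{B_{\rho/2}}|E_{j,n}|\le1$.
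Since $E_{j,n}(0)=1$, Montel's theorem and the maximum principle show that $E_{j,n}\to1$ locally uniformly.
\end{proof}

For linearly independent $f,g\in L^1_c$, define the vector-valued Wronskian $w$ by
\[
w_j=g*(x_jf)-f*(x_jg),\qquad W_j=G\,\partial_jF-F\,\partial_jG=G^2\,\partial_j(F/G).
\]
It is nonzero because $F/G$ is not constant.
The last lemma locates its support.

\begin{lemma}\label{L:wronskian}
For almost all $(x,y)$ with $x+y\notin K_w$, we have $f(x)g(y)=g(x)f(y)$.
If moreover $K_f\subset K_g$, and $\omega$ exposes $b\in K_g$ and $\beta\in K_w$, then $\beta-b\in\supp f\cup\supp g$.
\end{lemma}

\begin{proof}
We show by induction on the multi-index $\alpha$ that $J_\alpha=G\,\partial^\alpha F-F\,\partial^\alpha G$ is the transform of a function supported in $K_w$.
This is clear for $J_0=0$.
With $Y=\partial_jG\,\partial^\alpha F-\partial_jF\,\partial^\alpha G$, direct calculation gives
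\[
J_{\alpha+e_j}=\partial_jJ_\alpha-Y,\qquad GY=(\partial_jG)J_\alpha-(\partial^\alpha G)W_j .
\]
By the second identity, $GY$ is the transform of a function supported in $K_g+K_w$.
By \eqref{eq:TL} and subtraction of support functions, $Y$ is the transform of a function supported in $K_w$.
The first identity completes the induction.
Thus, for almost every $s\notin K_w$, all moments of the compactly supported function $x\mapsto f(x)g(s-x)-g(x)f(s-x)$ vanish.
This proves the first claim.

Exposed points of a convex hull belong to the original compact set, so $b\in\supp g$ and $\beta\in\supp w$.
If $\beta=2b$ we are done.
Otherwise $2b\notin K_w$, since $K_w\subset2K_g$.
By the first claim there are a ball $O$ about $b$ and a constant $c$ such that $f_1=f-cg$ vanishes on $O$.
For $y\in O$ we have $f(x)g(y)-g(x)f(y)=f_1(x)g(y)$, so the first claim also gives $\supp f_1+b\subset K_w$.
On the other hand, $w$ is the Wronskian of $f_1$ and $g$.
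Hence $\beta=x+y$ with $x\in\supp f_1$ and $y\in\supp g$.
Since $x+b\in K_w$, we get $y\cdot\omega\ge b\cdot\omega$, which forces $y=b$.
Therefore $\beta-b\in\supp f_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:edge}]
\textbf{Step 1: normalization.}
Absorb $\phi_0$ in the GPFs, so that $\phi_0=0$.
Being inequivalent with equal images, $P$ and $Q$ are linearly independent.
In any given direction, the support function of $P+cQ$ is smaller than that of $K$ for at most one $c\in\C$.
Using a countable dense set of directions, we find a unimodular $c$ with $K_{P+cQ}=K$.
Replace $Q$ by $cQ$, and put
\[
g=P+Q,\qquad f=i(P-Q).
\]
Then $K_f\subset K_g=K$ and $\supp f\cup\supp g=\Sigma$.

For an entire function $\mu(x)=\sum c_\alpha x^\alpha$, write $\mu(\partial)=\sum c_\alpha\partial^\alpha$, so that $\Lap(\mu f)=\mu(\partial)F$.
For each mask $\mu=e^{i\phi_d}$, equation \eqref{eq:continued} becomes
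\begin{equation}\label{eq:bilinear}
\mu(\partial)F\cdot\tilde\mu(\partial)\tilde G=\tilde\mu(\partial)\tilde F\cdot\mu(\partial)G,
\qquad\tilde\mu(x)=e^{-i\phi_d(-x)} .
\end{equation}
For $d=0$ this says that $\Phi:=F/G=\tilde F/\tilde G$.

Let $w$ be the Wronskian of $f$ and $g$, and let $K'=K_w$.
In any given direction, the vectors $e\in\R^N$ for which $e\cdot w$ is zero or has a smaller support function than $w$ form a proper subspace.
Avoiding countably many such subspaces, we choose orthonormal coordinates in which $K_{w_j}=K'$ for every $j$.

\textbf{Step 2: the four points.}
Let $\omega$ be such that $\omega$ and $-\omega$ expose points of both $K$ and $K'$.
These are $b,a\in K$ and $\beta,\beta_-\in K'$.
Differentiating the two expressions for $\Phi$ gives $W_j\tilde G^2=-\tilde W_jG^2$.
By \eqref{eq:TL},
\[
K'+2(-K)=(-K')+2K .
\]
Comparing the points exposed by $\omega$, we find $\beta-2a=-\beta_-+2b$, that is, $\beta_-=a+a'$.
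Lemma~\ref{L:wronskian} for $\omega$ and $-\omega$ now shows that $b',a'\in\Sigma$.
A nonzero integrable function is not supported in a hyperplane, so $a\neq b$ and $\beta\neq\beta_-$.
Since $\beta-\beta_-=2(b'-a)$, we have $b'\neq a$.

\textbf{Step 3: the limit of the quotient.}
Apply Lemma~\ref{L:localize} to $g,\tilde g,w_1,\dots,w_N$.
The normalized translates satisfy
\[
G_n\to e^{b\cdot z},\qquad\tilde G_n\to e^{-a\cdot z},\qquad W_{j,n}\to e^{\beta\cdot z},
\]
where $\tilde G_n(z)=\tilde G(\zeta_n+z)/\tilde G(\zeta_n)$.
Along a subsequence, $v_n=W(\zeta_n)/|W(\zeta_n)|$ tends to a unit vector $v\in\C^N$.
Define
\[
\Phi_n(z)=\frac{G(\zeta_n)^2}{|W(\zeta_n)|}\bigl(\Phi(\zeta_n+z)-\Phi(\zeta_n)\bigr),
\]
so that
\begin{equation}\label{eq:gradient}
\Phi_n(0)=0,\qquad\partial_j\Phi_n=v_{n,j}\,W_{j,n}/G_n^2 .
\end{equation}
On each ball, $G_n$ has no zeros for large $n$.
Hence $\Phi_n$ converges locally uniformly to an entire function $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi=v\,e^{(b'-b)\cdot z}$.
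If $b'\neq b$, symmetry of the second derivatives forces $v$ to be a multiple of $b'-b$.
Therefore
\begin{equation}\label{eq:Psi}
\Psi(z)=
\begin{cases}
v\cdot z, & \text{if }b'=b,\\
c_0\left(e^{(b'-b)\cdot z}-1\right)\text{ with }c_0\neq0, & \text{if }b'\neq b .
\end{cases}
\end{equation}

\textbf{Step 4: the limit of the image equations.}
The functions $H_n=\Phi_nG_n$ and $\tilde H_n:=\Phi_n\tilde G_n$ are entire, because they are constant multiples of translates of $F-\Phi(\zeta_n)G$ and $\tilde F-\Phi(\zeta_n)\tilde G$.
By bilinearity, \eqref{eq:bilinear} implies
\begin{equation}\label{eq:bilinearn}
\mu(\partial)H_n\cdot\tilde\mu(\partial)\tilde G_n=\tilde\mu(\partial)\tilde H_n\cdot\mu(\partial)G_n .
\end{equation}
Let $V$ be the sum of $V_E(\rho,\sigma)$ over $E=G_n,\tilde G_n,W_{1,n},\dots,W_{N,n}$.
Integrating \eqref{eq:gradient} along the ray gives $|\Phi_n(\rho\sigma)|\le N\rho\,e^{2V}$.
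Thus $|H_n(\rho\sigma)|$ and $|\tilde H_n(\rho\sigma)|$ are at most $N\rho\,e^{3V}$.
By Lemma~\ref{L:localize} and \eqref{eq:poisson}, there is a constant $A_1$, independent of $n$, such that each $E\in\{G_n,\tilde G_n,H_n,\tilde H_n\}$ satisfies
\[
|E(z)|\le e^{A_1(1+|z|)}\quad\text{on }\C^N .
\]
Cauchy's estimate on the polydisc with radii $\alpha_j/A_1$ gives $|\partial^\alpha E(0)|\le e^{A_1}(eA_1)^{|\alpha|}$.
Since $\mu$ and $\tilde\mu$ are entire, dominated convergence applies to the four series in \eqref{eq:bilinearn} at $z=0$.
We obtain
\[
\tilde\mu(-a)\,\left[\mu(\partial)\left(\Psi e^{b\cdot z}\right)\right]_{z=0}
=\mu(b)\,\left[\tilde\mu(\partial)\left(\Psi e^{-a\cdot z}\right)\right]_{z=0}.
\]

We insert the two cases of \eqref{eq:Psi}.
If $b'=b$, the equation is $\tilde\mu(-a)\,v\cdot\nabla\mu(b)=\mu(b)\,v\cdot\nabla\tilde\mu(-a)$, that is,
\[
v\cdot\left(\nabla\phi_d(b)-\nabla\phi_d(a)\right)=0 .
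\]
The vector $v\neq0$ is the same for all $d$, which is alternative (I).
If $b'\neq b$, then $-a+b'-b=-a'$, and the equation reduces to $\tilde\mu(-a)\mu(b')=\mu(b)\tilde\mu(-a')$.
As this holds for all $d$, we have alternative (II).
\end{proof}

\section{Proof of Theorem~\ref{T:zonal}}\label{A:zonal}

\begin{proof}
(i) Identify $\R^2$ with $\C$, so that $\bphi(z)=\tau z^2$.
Then $D\bphi(b)-D\bphi(a)$ is multiplication by $2\tau(b-a)$, which is invertible for $a\neq b$.
If $a+b=a'+b'$, then
\[
\Delta:=\bphi(a)+\bphi(b)-\bphi(a')-\bphi(b')=\tfrac\tau2\left((b-a)^2-(b'-a')^2\right).
\]
For points of $\D$ we have $|\Delta|\le4|\tau|<2\pi$, so $\Delta\in2\pi\Z^2$ forces $\Delta=0$.
Then $b'-a'=\pm(b-a)$ and $\{a',b'\}=\{a,b\}$.
Theorem~\ref{T:criterion} applies with $\Omega=\D$.

(iii) If $\Delta=2\pi(n_1+in_2)$ with integers $n_1,n_2$, the congruence for $\phi_3$ requires $\sqrt2\,n_1+\sqrt3\,n_2\in\Z$.
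Again $\Delta=0$, and Theorem~\ref{T:criterion} applies with $\Omega=\R^2$.

(ii) Suppose that $Q$ is not equivalent to $P$, and apply Proposition~\ref{P:edge}.
Write $\phi_j(x)-\phi_0(x)=x\cdot S_jx$, $\omega=(\cos\theta,\sin\theta)$ and $\omega^\perp=(-\sin\theta,\cos\theta)$.
On a set $\Theta$ of angles of positive measure we have $b=\omega$, $a=-\omega$ and $a'=-b'$.

The coefficients of the quadratic form $\det[S_1x,S_2x]$ are the $2\times2$ minors of the $2\times3$ matrix listing the entries of $S_1$ and $S_2$.
This form is therefore nonzero.
After removing finitely many angles from $\Theta$, both $\{S_1\omega,S_2\omega\}$ and $\{S_1\omega^\perp,S_2\omega^\perp\}$ are bases.
The first fact excludes (I).
By (II), we may shrink $\Theta$ to a set of positive measure on which $b'\neq\pm\omega$ and the two quantities
\begin{equation}\label{eq:constant}
\omega\cdot S_j\omega-b'\cdot S_jb'\in\pi\Z,\qquad j=1,2,
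\end{equation}
are constant.

Let $p(\theta)+1$ be the support function of $K'$ at $\omega$, and let $\dot p$ be the right derivative of $p$.
Then $b'=p\,\omega+\dot p\,\omega^\perp$ on $\Theta$.
By convexity $\dot p$ has bounded variation.
Hence $p\,\omega+\dot p\,\omega^\perp$ is differentiable almost everywhere, with derivative $(p+\ddot p)\,\omega^\perp$.
A function that is constant on $\Theta$ has zero derivative at each non-isolated point of $\Theta$ where it is differentiable.
Applied to \eqref{eq:constant}, this gives
\[
\left(\omega-(p+\ddot p)\,b'\right)\cdot S_j\omega^\perp=0,\qquad j=1,2,
\]
almost everywhere on $\Theta$.
Thus $\omega=(p+\ddot p)\,b'$, that is, $(p+\ddot p)p=1$ and $\dot p=0$.
The same principle applied to $\dot p$ gives $\ddot p=0$ almost everywhere on $\Theta$.
Hence $p=\pm1$ and $b'=\pm\omega$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{T:analytic}}\label{A:analytic}

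A nonzero analytic GPF can be written as $f=\chi\,(1-|x|^2)^{n_f}f_0$, where $n_f\ge0$ is an integer and $f_0$ is analytic near $\D$ and not identically zero on the rim.
The function $\ell_f(\theta)=f_0(\omega)$ has finitely many zeros on the circle.
Away from them, put
\[
m_f(\theta)=-\left(n_f+\tfrac32\right)\omega+\frac{\dot\ell_f(\theta)}{\ell_f(\theta)}\,\omega^\perp .
\]
Let $Z_n(r)=\int_\D(1-|x|^2)^ne^{r\omega\cdot x}dx$.
We write $\partial_\omega$ and $\partial_\perp$ for the derivatives along the fixed vectors $\omega$ and $\omega^\perp$.

\begin{lemma}\label{L:laplace}
There are constants $C_n>0$ with $Z_n(r)\sim C_ne^rr^{-n-3/2}$ as $r\to\infty$.
If $\ell_f(\theta)\neq0$, then $\Lap f(r\omega)\sim\ell_f(\theta)Z_{n_f}(r)$, and for every smooth $\mu$,
\[
\frac{\Lap(\mu f)(r\omega)}{\Lap f(r\omega)}
=\mu(\omega)+\frac1r\left(\nabla\mu(\omega)\cdot m_f(\theta)+\tfrac12\partial_\perp^2\mu(\omega)\right)+O(r^{-3/2}).
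\]
\end{lemma}

\begin{proof}
Write $x=(1-t)\omega+s\omega^\perp$, so that $1-|x|^2=2t-t^2-s^2$.
Integration in $s$ shows that $Z_n(r)$ is a constant times $e^r\int_0^2(2t-t^2)^{n+1/2}e^{-rt}dt$, which gives its asymptotics.
Let $\langle\cdot\rangle$ be the mean with respect to the density $(1-|x|^2)^ne^{r\omega\cdot x}/Z_n(r)$ on $\D$.
Then $\langle t\rangle=(n+\frac32)/r+O(r^{-2})$ and $\langle t^2\rangle=O(r^{-2})$.
For fixed $t$, the variable $s$ is symmetric with second moment $(2t-t^2)/(2n+3)$, so $\langle s^2\rangle=1/r+O(r^{-2})$.
Since $|x-\omega|^2\le2t$, Taylor's formula gives, for smooth $u$,
\[
\langle u\rangle=u(\omega)+\frac1r\left(-\left(n+\tfrac32\right)\partial_\omega u(\omega)+\tfrac12\partial_\perp^2u(\omega)\right)+O(r^{-3/2}).
\]
Take $n=n_f$, apply this to $u=\mu f_0$ and to $u=f_0$, and divide.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:analytic}]
Absorb $\phi_0$ in the GPFs and rotate, so that $\phi_0=0$ and $S=\operatorname{diag}(s_1,s_2)$.
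Suppose that $P$ and $Q$ are inequivalent with the same images, hence linearly independent.
For any $c\in\C$, the four analytic GPFs
\[
f=P-cQ,\qquad g=Q,\qquad f^\sharp=\tilde Q-c\tilde P,\qquad g^\sharp=\tilde P
\]
are nonzero.
By \eqref{eq:continued},
\begin{equation}\label{eq:four}
\Lap(\mu f)\,\Lap(\tilde\mu g^\sharp)=\Lap(\tilde\mu f^\sharp)\,\Lap(\mu g)
\end{equation}
for $\mu=1$ and for $\mu=e^{ix\cdot Sx}$.
In both cases $\tilde\mu=1/\mu$.

For $\mu=1$, the leading terms in Lemma~\ref{L:laplace} show that $n:=n_f-n_g$ equals $n_{f^\sharp}-n_{g^\sharp}$, and that $\varrho:=\ell_f/\ell_g$ is a constant multiple of $\ell_{f^\sharp}/\ell_{g^\sharp}$.
Hence, for all but finitely many angles,
\[
m_f-m_g=m_{f^\sharp}-m_{g^\sharp}=-n\,\omega+(\dot\varrho/\varrho)\,\omega^\perp .
\]
Now divide \eqref{eq:four} for $\mu=e^{ix\cdot Sx}$ by \eqref{eq:four} for $\mu=1$, and compare the terms of order $1/r$.
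The second derivatives of the masks cancel, and there remains
$S\omega\cdot(m_f-m_g+m_{f^\sharp}-m_{g^\sharp})=0$.
This is the differential equation
\begin{equation}\label{eq:ode}
(s_2-s_1)\sin\theta\cos\theta\,\frac{\dot\varrho}{\varrho}=n\left(s_1\cos^2\theta+s_2\sin^2\theta\right).
\end{equation}
As a quotient of analytic functions, $\varrho$ has an integer order $l$ at $\theta=0$.
Letting $\theta\to0$ in \eqref{eq:ode} gives $ls_2=(l+n)s_1$.
Since $s_2/s_1$ is irrational, $l=n=0$, and \eqref{eq:ode} then shows that $\varrho$ is constant.

For $c=0$ we conclude that $n_P=n_Q$ and $\ell_P=c_1\ell_Q$ for a constant $c_1$.
But then $P-c_1Q$ vanishes on the rim to higher order than $Q$.
This means $n>0$ for $c=c_1$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{T:rbf}}\label{A:rbf}

\begin{proof}
Put $c_j=2\lambda x^{(j)}$.
Two GPFs in the span of \eqref{eq:rbf} have the form
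\[
P=\chi e^{-\lambda|x|^2}u,\quad Q=\chi e^{-\lambda|x|^2}v,\qquad
u=\sum_ju_je^{c_j\cdot x},\quad v=\sum_jv_je^{c_j\cdot x}.
\]
Let $\gamma=\lambda-i\tau$ and $E(r)=\int_\D e^{\gamma(1-|x|^2)}e^{r\omega\cdot x}dx$, which does not depend on $\omega$.
If the two images agree, \eqref{eq:continued} gives, for $\zeta\in\R^2$,
\begin{equation}\label{eq:rbfrelation}
\sum_{j,l}X_{jl}\,E(|\zeta+c_j|)\,\overline{E(|\zeta-c_l|)}=0,
\qquad X_{jl}=u_j\bar u_l-v_j\bar v_l .
\end{equation}

We have $E=Z_0+\gamma Z_1+\frac12\gamma^2Z_2+O(Z_3)$, and Sonine's integral gives $Z_n(r)=2^{n+1}\pi\,n!\,r^{-n-1}I_{n+1}(r)$.
The expansion of the modified Bessel functions $I_\nu$ at infinity yields
\begin{equation}\label{eq:E}
E(r)=\sqrt{2\pi}\,e^rr^{-3/2}\exp\left(\frac{\alpha_1}r+\frac{\alpha_2}{r^2}+O(r^{-3})\right),
\qquad\alpha_1=2\gamma-\tfrac38,
\end{equation}
with a constant $\alpha_2\in\C$.
In particular, $\operatorname{Im}\alpha_1=-2\tau$.

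Group the terms of \eqref{eq:rbfrelation} by the difference $\delta=c_j-c_l$.
With $s_{jl}=(c_j+c_l)/2$, the relation becomes $\sum_\delta T_\delta(\zeta+\delta/2)=0$, where
\[
T_\delta(\zeta)=\sum_{c_j-c_l=\delta}X_{jl}\,E(|\zeta+s_{jl}|)\,\overline{E(|\zeta-s_{jl}|)} .
\]
Let $\Lambda(r)=2\pi e^{2r}r^{-3}$.
For fixed $c$, the quantity $|r\omega+c|-r-c\cdot\omega$ has an expansion in positive powers of $1/r$ whose coefficients are polynomials in $\omega$.
By \eqref{eq:E}, uniformly in $\theta$,
\[
\frac{T_\delta(r\omega+\delta/2)}{\Lambda(r)}
=e^{\delta\cdot\omega}\sum_{\nu=0}^2\frac{t_{\delta,\nu}(\theta)}{r^\nu}+O(r^{-3})
\]
with trigonometric polynomials $t_{\delta,\nu}$.
Hence $\sum_\delta e^{\delta\cdot\omega}t_{\delta,\nu}(\theta)=0$ for $\nu=0,1,2$, and these identities extend to complex $\theta$.

Choose a real $\theta_0$ for which the numbers $\delta\cdot\omega(\theta_0)$ are distinct, and let $\theta=\theta_0+iy$ with $y\to\infty$.
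Then $|e^{\delta\cdot\omega}|=\exp(\delta\cdot\omega(\theta_0)\cosh y)$, while the modulus of a nonzero trigonometric polynomial is asymptotic to a constant times an integer power of $e^y$.
If some $t_{\delta,\nu}$ were nonzero, one term of the sum would dominate all the others.
So all $t_{\delta,\nu}$ vanish.
The remainder is uniform in direction, so after the bounded shift by $\delta/2$ we obtain
\begin{equation}\label{eq:small}
T_\delta(r\omega)=O\left(\Lambda(r)\,r^{-3}\right)\qquad\text{for every }\delta .
\end{equation}

By \eqref{eq:E}, for fixed $s\in\R^2$ the product $E(|r\omega+s|)\overline{E(|r\omega-s|)}$ has modulus $\Lambda(r)(1+O(1/r))$ and argument $4\tau\,s\cdot\omega/r^2+O(r^{-3})$.
Replacing $\omega$ by $-\omega$ conjugates it.
Therefore, as $r\to\infty$,
\[
\frac{T_\delta(r\omega)}{\Lambda(r)}\to\sum_{c_j-c_l=\delta}X_{jl},\qquad
r^2\,\frac{T_\delta(r\omega)-T_\delta(-r\omega)}{\Lambda(r)}\to8i\tau\,\omega\cdot\sum_{c_j-c_l=\delta}X_{jl}s_{jl}.
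\]
Both limits are zero by \eqref{eq:small}.
Since $\tau\neq0$ and $c_j=s_{jl}+\delta/2$, we have
\[
\sum_{c_j-c_l=\delta}X_{jl}=0,\qquad\sum_{c_j-c_l=\delta}X_{jl}\,c_j=0\qquad\text{for every }\delta .
\]
Multiplying by $e^{\delta\cdot x}$ and summing over $\delta$ gives $u\tilde u=v\tilde v$ and $\tilde u\nabla u=\tilde v\nabla v$.
If $u=0$, then $v=0$.
Otherwise $\nabla u/u=\nabla v/v$ on a nonempty open set, so by analyticity $v$ is a constant multiple of $u$.
The first identity shows that the constant has modulus one.
\end{proof}

\end{document}
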